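\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[table]{xcolor}
\usepackage[colorlinks=true, linkcolor=red, urlcolor=blue, citecolor=gray]{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\let\Pr\relax
\DeclareMathOperator*{\Pr}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lev}{lev}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{\vspace{-2em}Lewis Weights in One Round -- \\ Random Rescaling and Coresets for Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classification coresets of Mai, Musco, and Rao sample the rows of $X\in\R^{n\times d}$ by their $\ell_1$ Lewis weights $\tau_i$. These weights are defined by a fixed point equation, and the standard algorithm for them takes $\Theta(\log\log n)$ adaptive rounds of leverage score computations. We show that randomness can replace the rounds. If each row is divided by an independent standard Gaussian, then the \emph{expected leverage score} of row $i$ lies between $\tau_i/(60\sqrt{\ln(ed)})$ and $2\tau_i$. The factor $\sqrt{\log d}$ is tight. For the analogous rescaling and $\ell_p$ Lewis weights, the loss is a constant when $1<p<2$ and can be polynomial in $d$ when $p<1$. Consequently, $k$ Gram matrices with row weights drawn before seeing the data determine all $\ell_1$ Lewis weights to a factor $\tilde O(d^{1/k})$, and we prove that $d^{\Omega(1/k)}$ is unavoidable. With $k=O(\log^2 d/\eta^3)$ the factor becomes $1+\eta$. One non-adaptive round therefore gives classification coresets as small, up to a constant, as those guaranteed by exact Lewis weights.
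\end{abstract}

\section{Introduction}

A coreset replaces a large training set by a small weighted sample with nearly the same loss. In linear classification we are given $X\in\R^{n\times d}$, whose rows $x_1,\ldots,x_n$ have the labels folded into their signs, and the loss is $L(\beta)=\sum_i f(\langle x_i,\beta\rangle)$. Standard choices are the logistic loss $f(z)=\ln(1+e^z)$ and the hinge loss $f(z)=\max(0,1+z)$. A weighted sample of rows is an \emph{$\epsilon$-coreset} if its loss is $(1\pm\epsilon)L(\beta)$ for every $\beta$. Size bounds depend on the complexity measure $\mu=\sup_{\beta\ne0}\norm{(X\beta)^+}_1/\norm{(X\beta)^-}_1$ of \cite{MSSW18}.

Mai, Musco, and Rao \cite{MMR21} compare three sampling distributions for this problem: uniform, the square roots of the leverage scores \cite{MSSW18}, and the $\ell_1$ Lewis weights. They prove that the last gives coresets of size $\tilde O(d\mu^2/\epsilon^2)$. The three distributions are steps $0$, $1$, and $\infty$ of the iteration of Cohen and Peng \cite{CP15},
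\begin{align}\label{eq:iter}
w_i\ \leftarrow\ \Big(x_i^T\big(\textstyle\sum_j w_j^{-1}x_jx_j^T\big)^{-1}x_i\Big)^{1/2},\qquad\text{started at } w=(1,\ldots,1).
\end{align}
As noted in \cite{MMR21}, the better guarantee is paid for with repeated leverage score computations, each of which must wait for the previous one. The iteration cannot be stopped early in the worst case. If $X$ has one row $e_1$ and $n-1$ rows $e_2$, then after $t$ steps the copies of $e_2$ have total weight $(n-1)^{2^{-t}}$, while their Lewis weights sum to $1$.

Step $1$ has an attractive feature that the later steps lose. It needs only a Gram matrix whose row weights are fixed in advance. Such a matrix can be summed over machines and updated when rows are inserted or deleted. We ask whether Lewis weights can be obtained in the same way: \emph{is there a starting point for \eqref{eq:iter}, chosen without looking at the data, from which one step is enough?}

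To make this precise we recall the definition, which we give for all $0<p<2$. We assume throughout that $X$ has rank $d$. Zero rows have weight zero and are omitted from sums.

\begin{definition}[$\ell_p$ Lewis Weights \cite{Lew78,CP15}]\label{def:lewis}
The $\ell_p$ Lewis weights of $X$ are the unique $\tau_1,\ldots,\tau_n$ with $\tau_i=\tau(x_i)$ for all $i$, where
\[
\tau(x)=(x^TQ^{-1}x)^{p/2}\qquad\text{and}\qquad Q=\sum_{i=1}^n\tau_i^{1-2/p}x_ix_i^T .
\]
\end{definition}

\begin{definition}[One Round Scheme]\label{def:scheme}
A one round scheme with $k$ Gram matrices chooses diagonal matrices $W_1,\ldots,W_k$, possibly at random, independently of $X$. It receives $X^TW_1X,\ldots,X^TW_kX$ and outputs a function $\hat\tau:\R^d\to\R$. The output has \emph{distortion} $\Delta$ if $\tau(x)\le\hat\tau(x)\le\Delta\cdot\tau(x)$ for all $x\in\R^d$.
\end{definition}

\subsection{Our Results}

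Our main result, Corollary \ref{cor:main}, is an explicit formula that approximates the Lewis weights. Let $D$ be diagonal with $D_{ii}^2=\xi_i$, where the $\xi_i$ are independent positive $(p/2)$-stable random variables. For $p=1$, forming $DX$ means dividing each row by an independent standard Gaussian, up to signs and a common scalar. Write $\lev_i(DX)$ for the $i^{th}$ leverage score of $DX$. Then for every $X$, every $i$, and every $1\le p<2$,
\begin{align}\label{eq:main}
\frac{\tau_i}{60\sqrt\Lambda}\ \le\ \E\big[\lev_i(DX)\big]\ \le\ \frac2p\cdot\tau_i,\qquad\text{where }\Lambda=\min\Big(\ln(ed),\ \frac1{p-1}\Big).
\end{align}
There is no dependence on $n$ or on the conditioning of $X$. Theorem \ref{thm:tight} shows that $\sqrt\Lambda$ is the right order for all $d$ and $1\le p<2$, and that for $p<1$ the loss can be of order $d^{(1-p)/2}$. The case needed for classification, $p=1$, is thus exactly the critical one.

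We derive two one round schemes. Averaging the inverses of $k$ independent copies of $X^TD^2X$ gives distortion $\tilde O(d^{1/k})$ (Theorem \ref{thm:avg}). A nonlinear average of $O(\Lambda\log(ed)/\eta^3)$ copies gives distortion $1+\eta$ (Theorem \ref{thm:exact}). Both yield classification coresets (Corollary \ref{cor:coreset}). In Appendix \ref{sec:lower} we show that every one round scheme has distortion $d^{\Omega(1/k)}$, and that a deterministic one has distortion at least $(n/(k+1))^{1-p/2}$. In particular, for fixed $1<p<2$, constant distortion takes exactly $\Theta(\log d)$ Gram matrices. For $p=1$ we leave a gap between $\log d$ and $\log^2d$. Table \ref{tab:comp} summarizes the case $p=1$.

\begin{table}[h]
\small
\begin{center}
\begin{tabular}{c|c|c|c|c}
\textbf{Rounds}&\textbf{Gram matrices}&\textbf{Distortion}&\textbf{Method}&\textbf{Ref.}\\ \hline
\rowcolor{lightgray}
$1$&$k$&$\tilde O(d^{1/k})$&random rescaling&Thm. \ref{thm:avg}\\ \hline
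\rowcolor{lightgray}
$1$&$O(\log^2d/\eta^3)$&$1+\eta$&random rescaling&Thm. \ref{thm:exact}\\ \hline
\rowcolor{lightgray}
$1$&$k$&$\Omega(d^{1/(4k+4)})$&lower bound, all schemes&Thm. \ref{thm:lower}\\ \hline
$1$&$1$&$\sqrt n$&sqrt leverage scores&\cite{MSSW18}\\ \hline
$1$&a sketch of $X$&$\mathrm{poly}(d)$&oblivious $\ell_1$ embedding&\cite{SW11,WZ13}\\ \hline
$t$&$t$&$n^{2^{-t}}$&iteration \eqref{eq:iter}&\cite{CP15}
\end{tabular}
\vspace{-.5em}
\end{center}
\caption{Approximating $\ell_1$ Lewis weights with constant success probability. In the first row, $\tilde O(\cdot)$ hides one factor of $\log(ekd)$. Our improvement is in adaptivity and in the dependence on $n$. We do not claim to use less total arithmetic than \eqref{eq:iter}.}\label{tab:comp}
\end{table}

\noindent\textbf{Theoretical Approach.} The following heuristic suggests \eqref{eq:main}. Let $M=X^TD^2X$. Applying the Sherman--Morrison formula to each term of $I=\sum_i\xi_ix_ix_i^TM^{-1}$ and integrating out $\xi_i$ gives
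\[
I=\sum_i\E\big[(x_i^TM^{-1}x_i)^{p/2-1}x_ix_i^TM^{-1}\big].
\]
If $M^{-1}$ were deterministic, this would be the equation that defines $Q^{-1}$. However, $M^{-1}$ need not concentrate, and for $p=1$ the coefficient $(x_i^TM^{-1}x_i)^{-1/2}$ has infinite mean. We work instead with the resolvent of $M$ at all scales at once. The error at one scale is controlled by the chance that a diagonal entry of the resolvent is very small, and that chance is controlled by the expected resolvent at smaller scales. This recursion closes and gives an expansion of the expected resolvent whose leading term is exact (Theorem \ref{thm:resolvent}).

\subsection{Related Work}

We build on the coreset theorem of \cite{MMR21}, which in turn rests on \cite{CP15}. Munteanu and Omlor \cite{MO24} later reduced the size to $\tilde O(d\mu/\epsilon^2)$ for the logistic loss. Our schemes supply sampling probabilities for both constructions.

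\smallskip
\noindent\textbf{Computing Lewis Weights.} Work following \cite{CP15} has treated large $p$ and high precision \cite{FLPS22,AGS24,GSZ26,Pad26}. These algorithms choose each reweighting from earlier leverage scores. Online Lewis weights \cite{WY23} need only one pass over the rows, but the weight of a row depends on the rows before it. To our knowledge, neither the relation \eqref{eq:main} nor the complexity of one round schemes has been studied before.

\smallskip
\noindent\textbf{Heavy-Tailed Rescaling.} Stable random variables entered sketching with Indyk \cite{Ind06}. The closest precedent for our algorithm is the use of Cauchy, stable, or inverse exponential multipliers, followed by a QR factorization, to find a well-conditioned basis for $\ell_p$ \cite{SW11,MM13,WZ13}. Those analyses pass through an oblivious subspace embedding and lose $\mathrm{poly}(d)$ factors. Some such loss is inherent in that route: oblivious embeddings of subspaces of $\ell_1$ into $\ell_1$ with $\mathrm{poly}(d)$ rows have distortion $\tilde\Omega(d)$ \cite{WW19}. We avoid it by studying the inverse of $M$, which a few huge multipliers affect in only a few directions.

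\smallskip
\noindent\textbf{Other Related Work.} Deriving a fixed point equation from rank one updates is a standard method of random matrix theory. It is used in \cite{DLDM21} to bound the inversion bias of sketches, and fractional moments of resolvent entries are central to the study of heavy-tailed matrices with i.i.d.\ entries \cite{BAG08,BG13}. Determinants of randomly weighted sums of rank one matrices appear in volume formulas for sections of $\ell_p$ balls \cite{ENT18}. Our nonlinear average is built from the parallel sum of \cite{AD69}.

\section{Preliminaries}

\noindent\textbf{Notation.} We write $\alpha=p/2$ and use $\preceq$ for the Loewner order. For $1\le p<2$, $\Lambda\ge1$ is as in \eqref{eq:main}. Our statements and algorithms are unaffected by a change of basis in $\R^d$, so in the proofs of Sections \ref{sec:warm}--\ref{sec:schemes} we assume $Q=I$. Then $x_i=\tau_i^{1/p}u_i$ for unit vectors $u_i$, and
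\begin{align}\label{eq:iso}
\sum_i\tau_iu_iu_i^T=I,\qquad\sum_i\tau_i=d,\qquad\tau_i\le1,\qquad\tau(x)=\norm{x}_2^p .
\end{align}

\noindent\textbf{Stable weights.} Let $\nu(d\lambda)=\frac{\sin\pi\alpha}{\pi}\lambda^{-1-\alpha}d\lambda$ on $(0,\infty)$. Let $\xi$ be the sum of the points of a Poisson process with intensity $\nu$. Equivalently,
\begin{align}\label{eq:laplace}
\E e^{-s\xi}=\exp\Big(-\int(1-e^{-s\lambda})\,\nu(d\lambda)\Big)=\exp\Big(-\frac{s^\alpha}{\Gamma(1+\alpha)}\Big).
\end{align}
For $p=1$, $\xi$ is distributed as $2/(\pi g^2)$ with $g\sim\mathcal N(0,1)$. For independent copies $\xi_1,\ldots,\xi_n$ we set
\[
M=X^TD^2X=\sum_i\xi_ix_ix_i^T,\qquad\text{so that}\qquad\lev_i(DX)=\xi_i\cdot x_i^TM^{-1}x_i .
\]
The normalization of $\nu$ is chosen so that for all $q>0$,
\begin{align}\label{eq:integrals}
\int\frac{\lambda}{1+\lambda q}\,\nu(d\lambda)=q^{\alpha-1},\qquad\int\frac{\lambda}{(1+\lambda q)^2}\,\nu(d\lambda)=\alpha q^{\alpha-1}.
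\end{align}
The first is a Beta integral. The second follows on multiplying the first by $q$ and differentiating.

\begin{lemma}[Integrating Out a Weight]\label{lem:ibp}
Assume \eqref{eq:iso}. Fix $\sigma>0$, $t\in\{0,1\}$, and a unit vector $v$. Let $\lambda_i=(\sigma\tau_i)^{1/\alpha}\xi_i$, so that $\sigma^{1/\alpha}M=\sum_i\lambda_iu_iu_i^T$. Let $G=(tI+\sigma^{1/\alpha}M)^{-1}$, $q_i=u_i^TGu_i$, and $z_i=u_i^TGv$. Then
\begin{center}
(a) $\E[\lambda_iq_i]=\sigma\tau_i\E[q_i^\alpha]$,\hspace{3em}(b) $\E[\lambda_iz_i^2]=\alpha\sigma\tau_i\E[q_i^{\alpha-1}z_i^2]$.
\end{center}
If $t=1$ and $p\ge1$, then also (c) $q_i^{\alpha-1}|z_i|\le1$ and $\E[\lambda_iz_i]=\sigma\tau_i\E[q_i^{\alpha-1}z_i]$.
\end{lemma}
\begin{proof}
We use the size bias formula for infinitely divisible laws (see \cite{AGK19}): for measurable $F\ge0$,
\[
\E[\lambda_iF(\lambda_i)]=\sigma\tau_i\int\lambda\cdot\E[F(\lambda_i+\lambda)]\,\nu(d\lambda).
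\]
For $F(y)=e^{-sy}$ this follows by differentiating \eqref{eq:laplace}, and the general case follows from uniqueness of Laplace transforms. Condition on all weights but the $i^{th}$. By Sherman--Morrison, adding $\lambda$ to $\lambda_i$ divides $Gu_i$, and hence both $q_i$ and $z_i$, by $1+\lambda q_i$. Now \eqref{eq:integrals} gives (a) and (b). In case (c) we have $G\preceq I$, so $q_i\le1$ and $|z_i|\le\sqrt{q_i}$. Thus $q_i^{\alpha-1}|z_i|\le q_i^{\alpha-1/2}\le1$. We may therefore apply the formula to the positive and negative parts of $z_i$ and subtract.
\end{proof}

\noindent\textbf{Basic sampling results.} Call $f:\R\to[0,\infty)$ a \emph{nice hinge function} if it is Lipschitz, $|f(z)-\max(0,z)|$ is bounded, and $\inf_{z\ge0}f(z)>0$. The logistic and hinge losses are examples.

\begin{theorem}[Lewis Weight Coresets, {\cite[Cor. 9]{MMR21}}]\label{thm:mmr}
Let $p=1$. For each nice hinge function $f$ there is a constant $C_f$ such that the following holds. Draw $m$ rows independently from a distribution $\rho$ on $[n]$, giving weight $1/(m\rho_i)$ to each draw of row $i$. If for all $i$
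\[
m\rho_i\ge C_f\cdot\max(\tau_i,1/n)\cdot\frac{\mu^2}{\epsilon^2}\cdot\log\Big(\frac{m\log(n\mu/\epsilon)}{\delta}\Big),
\]
then the sample is an $\epsilon$-coreset with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[Matrix Tail Bounds, {\cite[Thms. 3.6 and 1.1]{Tro12}}]\label{thm:tropp}
Let $Y_1,\ldots,Y_k$ be independent random symmetric $d\times d$ matrices.
\begin{enumerate}
\item[(i)] For $\theta>0$, $\Pr[\lambda_{\max}(\sum_jY_j)\ge t]\le e^{-\theta t}\tr\exp(\sum_j\log\E e^{\theta Y_j})$ whenever the expectations exist.
\item[(ii)] Suppose $0\preceq Y_j\preceq I$ and $aI\preceq\E Y_j\preceq bI$ for all $j$. For $\zeta\in(0,1)$, with probability at least $1-2de^{-\zeta^2ka/3}$ we have $(1-\zeta)aI\preceq\frac1k\sum_jY_j\preceq(1+\zeta)bI$.
\end{enumerate}
\end{theorem}

\section{Warm Up: Bounding Expected Leverage Scores from Above}\label{sec:warm}

We begin with the easier half of \eqref{eq:main}, which holds for all $p<2$. For $p=1$, the first claim below says that the expected leverage score is exactly the expected result of one step of \eqref{eq:iter} from the random start $w_j=1/\xi_j$.

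\begin{theorem}[Random Rescaling -- Upper Bound]\label{thm:upper}
Let $0<p<2$. For all $i$ and all $x\in\R^d$,
\[
\E[\lev_i(DX)]=\E\big[(x_i^TM^{-1}x_i)^{p/2}\big]\qquad\text{and}\qquad\E\big[(x^TM^{-1}x)^{p/2}\big]\le\big(x^T\E[M^{-1}]x\big)^{p/2}\le\frac2p\cdot\tau(x).
\]
\end{theorem}
\begin{proof}
We use Lemma \ref{lem:ibp} with $t=0$ and $\sigma=1$. Since $\lev_i(DX)=\lambda_iq_i$ and $(x_i^TM^{-1}x_i)^\alpha=\tau_iq_i^\alpha$, the equality is part (a). The first inequality is Jensen's.

The matrix $\E[M^{-1}]$ is finite, since $M\succeq(\min_i\xi_i)X^TX$ and $\E[1/\xi]=\int_0^\infty\E e^{-s\xi}ds<\infty$. Let $b$ be its top eigenvalue and $v$ a corresponding unit eigenvector. Then $\E z_i=b\langle u_i,v\rangle$ and $\E q_i^{1-\alpha}\le b^{1-\alpha}$. Writing $M^{-1}=M^{-1}MM^{-1}$ and applying part (b), Cauchy--Schwarz, and \eqref{eq:iso},
\[
b=\sum_i\E[\lambda_iz_i^2]=\alpha\sum_i\tau_i\E[q_i^{\alpha-1}z_i^2]\ge\alpha\sum_i\tau_i\frac{(\E z_i)^2}{\E q_i^{1-\alpha}}\ge\alpha b^{1+\alpha}\sum_i\tau_i\langle u_i,v\rangle^2=\alpha b^{1+\alpha}.
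\]
So $b^\alpha\le1/\alpha=2/p$, which is the second inequality.
\end{proof}

\section{Extension to a Two-Sided Bound}\label{sec:main}

For sampling we need the opposite inequality, since no row may be badly underestimated. We obtain it from the bounded matrices
\[
G_\sigma=(I+\sigma^{1/\alpha}M)^{-1}\qquad\text{and}\qquad P_\sigma=I-G_\sigma .
\]
Both lie between $0$ and $I$, and $P_\sigma$ increases with $\sigma$. One can think of $P_\sigma$ as a soft projection onto the span of the rows with $\lambda_i\ge1$. Row $i$ is among them with probability about $\sigma\tau_i$, so if rows did not interact, \eqref{eq:iso} would suggest $\E P_\sigma\approx\sigma I$. The next theorem bounds the interaction in every direction.

\begin{theorem}[Resolvent Expansion]\label{thm:resolvent}
Let $1\le p<2$ and assume $Q=I$. For all $0<\sigma\le1/50$,
\[
(\sigma-\sigma^2)\cdot I\ \preceq\ \E P_\sigma\ \preceq\ (\sigma+170\Lambda\sigma^2)\cdot I .
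\]
\end{theorem}

\begin{corollary}[Random Rescaling -- Two-Sided Bound]\label{cor:main}
Let $1\le p<2$. For all $x\in\R^d$,
\[
\frac{\tau(x)}{60\sqrt\Lambda}\le\E\big[(x^TM^{-1}x)^{p/2}\big]\le\big(x^T\E[M^{-1}]x\big)^{p/2}\le\frac2p\cdot\tau(x).
\]
In particular, \eqref{eq:main} holds.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor:main}]
By Theorem \ref{thm:upper}, only the first inequality remains, and we may take $\norm{x}_2=1$. Let $\sigma=1/(50\sqrt\Lambda)$. Theorem \ref{thm:resolvent} gives $\E P_\sigma\preceq I/10$. Since $M^{-1}\succeq\sigma^{1/\alpha}G_\sigma$ and $x^TG_\sigma x\le1$,
\[
\E[(x^TM^{-1}x)^\alpha]\ge\sigma\E[(x^TG_\sigma x)^\alpha]\ge\sigma\E[x^TG_\sigma x]\ge0.9\sigma\ge\frac1{60\sqrt\Lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:resolvent}]
Let $H(\sigma)=\lambda_{\max}(\E P_\sigma)$. For a fixed unit vector $v$ let $h(\sigma)=\E[v^TP_\sigma v]$ and $a_i=\langle u_i,v\rangle$. We use the notation of Lemma \ref{lem:ibp} with $t=1$, and define
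\[
r_i=q_i^{\alpha-1}-1\ge0,\qquad R(\sigma)=\max_i\E\min(r_i,\sqrt d),\qquad Z(\sigma)=\sum_i\tau_i\E[r_iz_i^2].
\]
Note that $R$ does not depend on $v$. We will bound $H$ in terms of $R$, then bound $R$ in terms of $H$ at smaller scales, and finally combine the two.

\smallskip
\noindent\textbf{The Derivative.} We have
\[
\alpha\sigma\cdot\frac{d}{d\sigma}P_\sigma=G_\sigma(\sigma^{1/\alpha}M)G_\sigma=G_\sigma-G_\sigma^2\preceq P_\sigma .
\]
This matrix lies between $0$ and $I$, so $h$ is continuously differentiable on $(0,\infty)$ and $\alpha\sigma h'\le h$. Also $h(0^+)=0$ by dominated convergence. Lemma \ref{lem:ibp}(b) and \eqref{eq:iso} give $h'=\sum_i\tau_i\E[(1+r_i)z_i^2]=\E\norm{G_\sigma v}_2^2+Z$. As $\E\norm{G_\sigma v}_2^2\ge(\E v^TG_\sigma v)^2$ and $\alpha\ge1/2$, we obtain
\begin{align}\label{eq:deriv}
(1-h)^2+Z\ \le\ h'\ \le\ 2h/\sigma .
\end{align}
In particular $\frac{d}{d\sigma}\frac1{1-h}\ge1$. So $h\ge\frac\sigma{1+\sigma}\ge\sigma-\sigma^2$, which is the lower bound of the theorem.

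\smallskip
\noindent\textbf{Bounding $H$ by $R$.} Since $P_\sigma=\sum_i\lambda_iu_iu_i^TG_\sigma$, Lemma \ref{lem:ibp}(c) gives
\[
h=\sigma\sum_i\tau_ia_i\E[(1+r_i)z_i]=\sigma(1-h)+\sigma\sum_i\tau_i\E[r_ia_iz_i].
\]
We split each term of the last sum according to whether $r_i\le\sqrt d$. By Cauchy--Schwarz and $\sum_i\tau_ia_i^2=1$, the parts with $r_i\le\sqrt d$ contribute at most $\sqrt{RZ}$. For the other parts we use $r_i|z_i|\le1$, $\Pr[r_i>\sqrt d]\le R/\sqrt d$, and $\sum_i\tau_i|a_i|\le\sqrt d$. They contribute at most $R$. Hence
\begin{align}\label{eq:value}
h\le\sigma\big(1+R+\sqrt{RZ}\big).
\end{align}
By \eqref{eq:deriv}, $\sigma\sqrt{RZ}\le\sqrt{2\sigma Rh}\le h/2+\sigma R$. Substituting and maximizing over $v$,
\begin{align}\label{eq:HR}
H(\sigma)\le2\sigma+4\sigma R(\sigma).
\end{align}

\noindent\textbf{Bounding $R$ by $H$.} We have $r_i\le q_i^{-1/2}-1$, and $\min(q^{-1/2}-1,1)\le2(1-q)$ for $q\in(0,1]$. So $\E\min(r_i,1)\le2H(\sigma)$.

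For the tail, let $y\ge1$, $T=y^{1/(1-\alpha)}$, and $\gamma=\frac\alpha{1-\alpha}\ge1$. If $r_i>2y-1$ then $q_i<(2y)^{-1/(1-\alpha)}\le\frac1{4T}$. Moreover,
\[
G_{\sigma y^{-\gamma}}=(I+\sigma^{1/\alpha}M/T)^{-1}\preceq T\cdot G_\sigma .
\]
So on this event $u_i^TP_{\sigma y^{-\gamma}}u_i\ge3/4$, and Markov's inequality gives $\Pr[r_i>2y-1]\le\frac43H(\sigma y^{-\gamma})$. Since $\int_1^{\sqrt d}\Pr[r_i>s]\,ds\le2\int_1^{\sqrt d}\Pr[r_i>2y-1]\,dy$, we conclude that
\begin{align}\label{eq:RH}
R(\sigma)\le3\Big(H(\sigma)+\int_1^{\sqrt d}H(\sigma y^{-\gamma})\,dy\Big).
\end{align}

\noindent\textbf{Closing the Recursion.} The special role of $p=1$ enters through the bounds
\begin{align}\label{eq:Lambda}
1+\int_1^{\sqrt d}y^{-\gamma}dy\le\min\Big(1+\frac{\ln d}2,\ \frac p{2(p-1)}\Big)\le\Lambda,\qquad1+\int_1^{\sqrt d}y^{-2\gamma}dy\le2 .
\end{align}
Let $\sigma_0=1/50$ and let $B\ge0$ be the least number with $H(\sigma)\le2\sigma+B\sigma^2$ on $(0,\sigma_0]$. To see that $B$ is finite, note that Lemma \ref{lem:ibp}(a) gives $H(\sigma)\le\E\tr P_\sigma=\sum_i\E[\lambda_iq_i]\le d\sigma$. By \eqref{eq:HR}--\eqref{eq:Lambda} this implies $B\le12d\Lambda$.

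Now insert $H(\sigma)\le2\sigma+B\sigma^2$ in \eqref{eq:RH}. By \eqref{eq:Lambda} we get $R(\sigma)\le6\Lambda\sigma+6B\sigma^2$ on $(0,\sigma_0]$. Then \eqref{eq:HR} gives $B\le24\Lambda+24\sigma_0B$, so $B\le50\Lambda$. Thus for $\sigma\le\sigma_0$,
\begin{align}\label{eq:crude}
H(\sigma)\le2\sigma+50\Lambda\sigma^2\le3\Lambda\sigma\qquad\text{and}\qquad R(\sigma)\le12\Lambda\sigma .
\end{align}

\noindent\textbf{The Leading Constant.} It remains to improve $2\sigma$ to $\sigma$. Let $\psi(\sigma)=h(\sigma)-\sigma$. By \eqref{eq:deriv}, $Z\le\psi'+2h$. Using $\sqrt{RZ}\le Z/3+3R/4$ in \eqref{eq:value}, followed by \eqref{eq:crude},
\[
3\psi\le\sigma\psi'+2\sigma h+\tfrac{21}4\sigma R\le\sigma\psi'+69\Lambda\sigma^2 .
\]
In other words, $(\psi/\sigma^3)'\ge-69\Lambda/\sigma^2$ on $(0,\sigma_0]$. By \eqref{eq:crude}, $\psi(\sigma_0)\le\sigma_0+50\Lambda\sigma_0^2\le100\Lambda\sigma_0^2$. Integrating from $\sigma$ to $\sigma_0$,
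\[
\frac{\psi(\sigma)}{\sigma^3}\le\frac{100\Lambda}{\sigma_0}+\frac{69\Lambda}\sigma\le\frac{170\Lambda}\sigma .
\]
So $h(\sigma)\le\sigma+170\Lambda\sigma^2$ for every unit vector $v$, as required.
\end{proof}

\section{One Round Schemes}\label{sec:schemes}

We now pass from expectations to algorithms. Let $M_1,\ldots,M_k$ be independent copies of $M$. Each is a Gram matrix of the form allowed in Definition \ref{def:scheme}. In the proofs, $\bar P_\sigma$ denotes the average of the $k$ corresponding copies of $P_\sigma$. Because Theorem \ref{thm:resolvent} holds in the Loewner order, we never take a union bound over rows, and $k$ does not depend on $n$.

\begin{theorem}[One Round -- Averaged Inverses]\label{thm:avg}
Let $1\le p<2$, $k\ge1$, $\delta\in(0,1/2)$, and $\ell=\ln(ekd/\delta)$. Define $s(x)=\big(\frac1k\sum_jx^TM_j^{-1}x\big)^{p/2}$. Then $\E\sum_is(x_i)\le2d/p$, and with probability at least $1-2\delta$, for all $x\in\R^d$,
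\[
\frac{(\delta/d)^{1/k}}{600\,\ell^{p/2}}\cdot\tau(x)\ \le\ s(x)\ \le\ (4\ell)^{p/2}\cdot\tau(x).
\]
\end{theorem}
\begin{proof}
The bound on the expectation follows from Jensen's inequality and Theorem \ref{thm:upper}.

\smallskip
\noindent\textbf{Lower Bound.} Let $\zeta=(\delta/d)^{1/k}/(2e)$, $\theta=\ln(1/\zeta)$, and $\sigma=\frac1{50}\min(\zeta,\sqrt{\zeta/\Lambda})$. Theorem \ref{thm:resolvent} gives $\E P_\sigma\preceq\zeta I$. As $0\preceq P_\sigma\preceq I$, convexity gives $\E e^{\theta P_\sigma}\preceq I+e^\theta\E P_\sigma\preceq2I$. By Theorem \ref{thm:tropp}(i),
\[
\Pr\big[\lambda_{\max}(\bar P_\sigma)\ge1-1/\theta\big]\le d\cdot2^k\cdot e^{k-k\theta}=d(2e\zeta)^k=\delta .
\]
Outside this event, $\frac1k\sum_jM_j^{-1}\succeq\sigma^{1/\alpha}(I-\bar P_\sigma)\succeq\sigma^{1/\alpha}\theta^{-1}I$, so $s(x)\ge\sigma\theta^{-\alpha}\tau(x)$. Now $1\le\theta\le\min(2\ell,\zeta^{-1/2})$ and $\Lambda\le\ell$. Therefore $\zeta\theta^{-\alpha}\ge\zeta/(2\ell^\alpha)$ and $\sqrt{\zeta/\Lambda}\cdot\theta^{-\alpha}\ge\zeta/\ell^\alpha$. Hence $\sigma\theta^{-\alpha}\ge\zeta/(100\ell^\alpha)$, which gives the claim.

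\smallskip
\noindent\textbf{Upper Bound.} Let $Y_i=-\xi_ix_ix_i^T$. By \eqref{eq:laplace}, $\log\E e^{\theta Y_i}=-\frac{\theta^\alpha}{\Gamma(1+\alpha)}\tau_iu_iu_i^T$ for any $\theta>0$. Since $\Gamma(1+\alpha)\le1$, Theorem \ref{thm:tropp}(i) and \eqref{eq:iso} give $\Pr[\lambda_{\min}(M)\le t]\le d\exp(\theta t-\theta^\alpha)$. Take $t=1/(4\ell)$ and $\theta=(2\ell)^{1/\alpha}\le4\ell^2$. The probability is then at most $de^{-\ell}\le\delta/k$. So with probability at least $1-\delta$, every $M_j^{-1}\preceq4\ell\cdot I$.
\end{proof}

Averaging inverses leaves logarithmic factors. To remove them we use the exact leading term of Theorem \ref{thm:resolvent}. The resolvent depends on the unknown matrix $Q$, so we search for a matrix that makes the expansion hold. The search involves only $M_1,\ldots,M_k$ and never returns to the data.

\begin{theorem}[One Round -- Arbitrary Accuracy]\label{thm:exact}
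Let $1\le p<2$, $\eta,\delta\in(0,1/2)$, and $\sigma=\eta/(2000\Lambda)$. Let $k\ge C\Lambda\ln(ed/\delta)/\eta^3$ and $J\ge C\ln(ed/\delta)/\eta$, where $C$ is a universal constant. Set $A_0=M_1$ and $A_{t+1}=\Phi(A_t)$, where
\[
\Phi(A)=\frac1{k\sigma}\sum_{j=1}^k\big(A^{-1}+\sigma^{-2/p}M_j^{-1}\big)^{-1}.
\]
With probability at least $1-\delta$, for all $x\in\R^d$, $\ e^{-\eta}\tau(x)\le(x^TA_J^{-1}x)^{p/2}\le e^\eta\tau(x)$.
\end{theorem}
\begin{proof}
The map $\Phi$ is monotone in the Loewner order. Since $P_s=(I+s^{-1/\alpha}M^{-1})^{-1}$, for every scalar $a>0$ we have
\begin{align}\label{eq:scalar}
\Phi(aI)=\frac a\sigma\cdot\bar P_{\sigma a^{-\alpha}} .
\end{align}
Consider the two scales $s=\sigma e^{\pm\eta}$. For both, $170\Lambda s\le\eta/6$, so Theorem \ref{thm:resolvent} gives $(1-\eta/6)sI\preceq\E P_s\preceq(1+\eta/6)sI$. By Theorem \ref{thm:tropp}(ii) with $\zeta=\eta/6$ and our choice of $k$, with probability at least $1-\delta/2$,
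\[
e^{-\eta/2}sI\preceq\bar P_s\preceq e^{\eta/2}sI\qquad\text{for both }s=\sigma e^{\pm\eta}.
\]
As $\bar P_s$ increases with $s$, \eqref{eq:scalar} then shows that
\[
\Phi(aI)\preceq e^{-\eta/2}aI\ \text{ for all }a\ge e^{\eta/\alpha},\qquad\Phi(aI)\succeq e^{\eta/2}aI\ \text{ for all }a\le e^{-\eta/\alpha}.
\]
By monotonicity of $\Phi$, it follows that
\begin{align*}
\lambda_{\max}(A_{t+1})&\le\max\big(e^{-\eta/2}\lambda_{\max}(A_t),\,e^{\eta/\alpha}\big),\\
\lambda_{\min}(A_{t+1})&\ge\min\big(e^{\eta/2}\lambda_{\min}(A_t),\,e^{-\eta/\alpha}\big).
\end{align*}
By Theorem \ref{thm:avg} applied to the single matrix $M_1$, with probability at least $1-\delta/2$ every eigenvalue $\lambda$ of $A_0$ has $|\ln\lambda|=O(\ln(ed/\delta))$. Thus $e^{-\eta/\alpha}I\preceq A_J\preceq e^{\eta/\alpha}I$, which is the claim.
\end{proof}

The matrices $(\frac1k\sum_jM_j^{-1})^{-1}$ and $A_J$ are monotone and homogeneous of degree one in $(M_1,\ldots,M_k)$. Replacing each $M_j$ by a spectral approximation therefore changes them by at most the same factor. So the Gram matrices may themselves be computed from $\ell_2$ subspace embeddings.

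\subsection{Coresets for Classification}

Gram matrices do not change when rows are negated. Our sampling distributions thus keep two useful properties of those in \cite{MMR21}: they use neither the labels nor the loss function.

\begin{corollary}[Nice Hinge Function -- One Round Coreset]\label{cor:coreset}
Let $p=1$ and fix a nice hinge function $f$. Sample $m$ rows as in Theorem \ref{thm:mmr}, with $\rho_i$ proportional to $s_i+1/n$. The sample is an $\epsilon$-coreset with probability at least $0.9$ in each of the following cases.
\begin{enumerate}
\item[(i)] $s_i=s(x_i)$ is as in Theorem \ref{thm:avg}, for any $k\ge1$, and $m=\tilde O(d^{1+1/k}\mu^2/\epsilon^2)$.
\item[(ii)] $s_i=(x_i^TA_J^{-1}x_i)^{1/2}$ is as in Theorem \ref{thm:exact}, with $\eta=1/4$ and $k=O(\log^2(ed))$, and
\[
m=O\Big(\frac{d\mu^2}{\epsilon^2}\log\frac{d\mu\log(n\mu/\epsilon)}{\epsilon}\Big).
\]
\end{enumerate}
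\end{corollary}
\begin{proof}
Take $\delta=1/100$ throughout. In case (i), Theorem \ref{thm:avg} and Markov's inequality show that, with probability at least $0.97$, $\sum_is_i\le200d$ and $s_i\ge\tau_i/K$ for all $i$, where $K=O(d^{1/k}\sqrt{\log(ekd)})$. In case (ii), Theorem \ref{thm:exact} gives the same with $K=2$. On this event $\rho_i\ge\max(\tau_i,1/n)/(201dK)$, and Theorem \ref{thm:mmr} applies.
\end{proof}

The size in (ii) is the one that Theorem \ref{thm:mmr} gives for exact Lewis weights. Case (i) with $k=1$ is a single step of \eqref{eq:iter} from a random start, and already has no polynomial dependence on $n$.

For the logistic loss one can also reach the linear dependence on $\mu$ of \cite[Thm. 1.6]{MO24}. That theorem gives an $\epsilon$-coreset when row $i$ is kept with probability at least $\min(1,\kappa(\mu\varsigma_i+\lev_i(X)+\mu d/n))$ and weighted by the inverse of that probability. Here $\kappa=\tilde O(\epsilon^{-2})$ and $\varsigma_i=\sup_\beta|\langle x_i,\beta\rangle|/\norm{X\beta}_1$. We have $\varsigma_i\le\tau_i$, because \eqref{eq:iso} gives $\norm\beta_2^2=\sum_j\tau_j\langle u_j,\beta\rangle^2\le\norm\beta_2\norm{X\beta}_1$. So we may use $Ks_i$ in place of $\varsigma_i$. Adding $X^TX$ to our $k$ Gram matrices then yields size $\tilde O(d^{1+1/k}\mu/\epsilon^2)$ in one round.

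\section{Comparison of Distributions}\label{sec:tight}

The expected leverage scores and the Lewis weights both sum to $d$. We now show that on a single row they can be as far apart as \eqref{eq:main} allows. The example consists of many pairs of nearly parallel rows whose differences all point in the same direction.

\begin{theorem}[Random Rescaling -- Tightness]\label{thm:tight}
For every $d\ge4$ there is $X\in\R^{(2d-1)\times d}$ with a row $x_0$ such that $\tau_0\ge1/3$ for all $0<p<2$, while
\[
\E[\lev_0(DX)]=\begin{cases}O(\Lambda^{-1/2})&\text{for }1\le p<2,\\ O_p(d^{-(1-p)/2})&\text{for }0<p<1.\end{cases}
\]
\end{theorem}
\begin{proof}
Let $b=d-1$. The rows are $x_0=e_0$ and $e_j\pm b^{-1/2}e_0$ for $j=1,\ldots,b$.

\smallskip
\noindent\textbf{Lewis Weight.} By symmetry and uniqueness, the last $2b$ rows share a Lewis weight $w$, and so $Q$ is diagonal. From $2bw+\tau_0=b+1$ and $\tau_0\le1$ we get $w\ge1/2$. Then
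\[
1=\tau_0^{2/p}Q_{00}=\tau_0+2w^{1-2/p}\tau_0^{2/p}\le\tau_0+(2\tau_0)^{2/p}.
\]
If $\tau_0<1/3$, the right side is at most $3\tau_0<1$. So $\tau_0\ge1/3$.

\smallskip
\noindent\textbf{Expected Leverage Score.} We may assume $p\le3/2$, since otherwise $\Lambda\le2$. Let $\xi_j,\xi_j'$ be the weights of the $j^{th}$ pair, $V_j=\min(\xi_j,\xi_j')$, and $S=\frac1b\sum_jV_j$. Minimizing over each $\beta_j$ separately,
\[
\frac1{e_0^TM^{-1}e_0}=\min_{\beta:\beta_0=1}\beta^TM\beta=\xi_0+\frac4b\sum_{j=1}^b\frac{\xi_j\xi_j'}{\xi_j+\xi_j'}\ge\xi_0+S .
\]
Theorem \ref{thm:upper} gives $\E[\lev_0(DX)]\le\E(\xi_0+S)^{-\alpha}$. Applied with $n=d=1$, it also gives $\E\xi_0^{-\alpha}=1$. Using $y^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty s^{\alpha-1}e^{-sy}ds$ and splitting the integral at $s=1$,
\begin{align}\label{eq:split}
\E[\lev_0(DX)]\le\frac1{\Gamma(\alpha)}\int_0^1s^{\alpha-1}\E[e^{-sS}]\,ds+\E[e^{-S}].
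\end{align}
Below, $c>0$ denotes universal constants. Since $\xi$ is at least the largest point of its Poisson process, for $t\ge1$ we have $\Pr[\xi>t]\ge1-\exp(-\frac{\sin\pi\alpha}{\pi\alpha}t^{-\alpha})\ge ct^{-\alpha}$. So $\Pr[V_1>t]\ge ct^{-p}$, and for $0<s\le1$,
\[
-\ln\E[e^{-sS}]\ge b\cdot\E[1-e^{-sV_1/b}]=s\int_0^\infty e^{-st/b}\Pr[V_1>t]\,dt\ge cs\int_1^{b/s}t^{-p}dt .
\]
If $p\ge1$, then $t^{-p}\ge1/(et)$ whenever $\ln t\le1/(p-1)$. So the right side is at least $cs\Lambda$, and \eqref{eq:split} is at most $(c\Lambda)^{-\alpha}+e^{-c\Lambda}=O(\Lambda^{-1/2})$. If $p<1$, restricting to $t\in[b/(2s),b/s]$ shows that the right side is at least $cs^pb^{1-p}$. Then \eqref{eq:split} is $O_p(b^{-(1-p)\alpha/p})=O_p(d^{-(1-p)/2})$.
\end{proof}

\appendix

\section{Lower Bounds for One Round Schemes}\label{sec:lower}

We show that randomness is necessary, and that the factor $d^{1/k}$ in Theorem \ref{thm:avg} is optimal up to the constant in the exponent. The schemes here may use arbitrary correlated weights, exact real arithmetic, and unlimited computation. The bounds concern distortion, and we do not claim that they bound coreset size.

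\begin{theorem}[One Round -- Distortion Lower Bound]\label{thm:lower}
Let $0<p<2$ and consider a one round scheme with $k$ Gram matrices.
\begin{enumerate}
\item[(i)] If it is deterministic and has distortion $\Delta$ on every nonzero $X\in\R^{n\times1}$, then $\Delta\ge(\frac n{k+1})^{1-p/2}$.
\item[(ii)] Let $n\ge(k+1)d^2$. If on every $X\in\R^{n\times d}$ of rank $d$ it has distortion $\Delta$ with probability at least $1/2$, then $\Delta\ge\frac1{32}d^{(2-p)/(4k+4)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $r=k+1$. We use matrices made of $d$ blocks of $N$ rows each, padded with zero rows. Block $j$ has rows $\sqrt{a_1}e_j,\ldots,\sqrt{a_N}e_j$ for its own nonzero vector $a\ge0$. Definition \ref{def:lewis} gives $\tau(e_j)=1/\sum_ia_i^\alpha$. The Gram matrices are diagonal, and they reveal exactly $k$ linear functionals of each block's vector $a$. By H\"older's inequality, if $a$ has at most $r$ nonzero entries then
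\begin{align}\label{eq:holder}
\sum_ia_i^\alpha\le r^{1-\alpha}\norm{a}_1^\alpha .
\end{align}

\noindent\textbf{Deterministic Schemes.} Take $d=1$ and $N=n$. By Carath\'eodory's theorem for cones, some $a\ge0$ with at most $r$ nonzero entries agrees with the all ones vector on the $k$ functionals and on the sum of the entries. The scheme gives the same output on both inputs. By \eqref{eq:holder}, their values of $\tau(e_1)$ differ by a factor of at least $(n/r)^{1-\alpha}$.

\smallskip
\noindent\textbf{Randomized Schemes.} Let $N=r\lfloor\frac14(d/2)^{1/(2r)}\rfloor$, so that $dN\le n$. If $N=0$, the claimed bound is below $1$ and there is nothing to prove. Otherwise $N\ge r$ and $N/r\ge d^{1/(2r)}/16$, so it suffices to rule out $\Delta<\frac12(N/r)^{1-\alpha}$.

Draw the blocks independently. Each has one of two equally likely types.
\begin{itemize}
\item \emph{Flat:} $a$ is uniform on $[1,2]^N$. Then $\tau(e_j)\le1/N$.
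\item \emph{Sparse:} $a$ is supported on a uniformly random set $S$ of size $r$, and $a_S$ is uniform on the simplex $\{a_S\ge0:\norm{a_S}_1\le2N\}$. Then $\tau(e_j)\ge\frac1{2N}(N/r)^{1-\alpha}$ by \eqref{eq:holder}.
\end{itemize}
An output with distortion $\Delta<\frac12(N/r)^{1-\alpha}$ identifies the type of every block. By averaging, we can fix the randomness of the scheme so that this happens with probability at least $1/2$.

Consider one block. Let $B\in\R^{r\times N}$ have rank $r$, with a row space that contains the block's $k$ functionals and the all ones vector. Revealing $y=Ba$ can only help the scheme. For a flat block, $y$ has a density $\phi$ supported on the image of $[1,2]^N$. Conditioning on the coordinates outside $S$ shows that $\phi\le1/|\det B_S|$ almost everywhere, for every nonsingular $r\times r$ column submatrix $B_S$.

For each $y$ in that image, the system $Ba=y$, $a\ge0$ has a basic feasible solution. That is, $B_S^{-1}y\ge0$ for some nonsingular $B_S$. Since $y$ determines the sum of the entries, $\norm{B_S^{-1}y}_1\le2N$. The simplex has volume $(2N)^r/r!$, so for a sparse block the absolutely continuous part of the law of $y$ has density at least
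\[
\binom Nr^{-1}\frac{r!}{(2N)^r}\cdot\frac1{|\det B_S|}\ \ge\ \Big(\frac r{eN}\Big)^r\Big(\frac r{2eN}\Big)^r\phi(y)\ \ge\ \Big(\frac r{4N}\Big)^{2r}\phi(y)\ \ge\ \frac2d\cdot\phi(y).
\]
Hence every rule for guessing the type from $y$ errs with probability at least $1/d$. The blocks are independent, so the posterior distribution of the types is a product. The probability of guessing all of them is therefore at most $(1-1/d)^d<1/2$, a contradiction.
\end{proof}

\end{document}
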